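\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rgm}{\mathcal{R}_{\rm GM}}
\newcommand{\Rtan}{\mathcal{R}_{\rm tan}}
\newcommand{\copt}{c_{\rm opt}}
\newcommand{\cmc}{c_{\rm MC}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for\\ Robust General-Utility Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust general-utility reinforcement learning (RL) trains a policy against the worst member of a family of utility functionals. For utilities that are not concave in the adversary's parameter, \citet{liu2026} proved that a stochastic prox-extragradient algorithm approaches stationarity at rate $\mathcal O(\log K/K)$ under the Minty condition. Their proof introduces the exact solution of every proximal subproblem and converts between four measures of error. We give a short, self-contained proof that follows \textbf{a single vector}, the normal map at the point just before projection. Each inner step contracts this vector, up to sampling error. One Pythagorean inequality then turns its norm into a telescoping bound on stationarity. The algorithm and its parameters are unchanged. The resulting bound has smaller constants and holds for the tangent residual, which dominates the gradient mapping.
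\end{abstract}

\section{Introduction}

Many goals in reinforcement learning (RL), such as exploration, are nonlinear functionals of the occupancy measure of a policy \citep{hazan2019,zhang2020,barakat2023}. When the functional is uncertain, one can optimize against the worst case in a parameterized family. \citet{liu2026} formulate this as the problem $\min_\theta\max_\xi f_\xi(\lambda_\theta)$. Their main result, Theorem~3 of that paper, treats the nonconcave case. It shows that a proximal point method with stochastic extragradient inner loops drives the expected squared gradient mapping to zero at rate $\mathcal O(\log K/K)$.

The proof of that theorem is long, however. It identifies the saddle point of each proximal subproblem and bounds the distance from the inner iterates to it. The distance is converted into a variational-inequality gap, the gap into proximal gradient mappings, and these into the gradient mapping of the original problem. The closest analyses of related algorithms also pass through the exact subproblem solution and then change the measure of error \citep{liu2021,alacaoglu2024}. We show that the exact solution and this chain of conversions can both be avoided.

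\subsection{Main Contribution}

We give a \textbf{two-lemma proof} of Theorem~3 of \citet{liu2026}. Each corrected iterate of the algorithm is the projection of a point $p$. We evaluate the normal map \citep{robinson1992} of the proximal subproblem at $p$, and we track nothing else in the inner loop.

First, an extragradient step contracts the normal map (Lemma~\ref{lem:inner}). This is a strongly monotone version of an inequality of \citet{cai2022}. The normal map is Lipschitz in $p$, so biased gradient estimates only add a term to the recursion. Second, the same vector bounds \textit{the stationarity error and the progress toward the Minty point in one inequality} (Lemma~\ref{lem:outer}). Summing that inequality proves the theorem (Theorem~\ref{thm:main}).

The shorter argument also proves more. It controls the tangent residual of the returned point, which cannot be inferred from proximity to a subproblem solution. We do not revisit the separate result of \citet{liu2026} for strongly concave utilities.

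Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:proofs} contains all proofs, including the smoothness and sampling estimates for the RL model. No result of \citet{liu2026} is used.

\section{Preliminary}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm. For a nonempty closed convex set $\Z$, let $\Pi$ be the projection onto $\Z$, and let $N(z):=\{n:\ip{n}{z'-z}\le0\ \ \forall z'\in\Z\}$ be the normal cone at $z\in\Z$. We use two textbook facts \citep{bauschke2017}. The maps $\Pi$ and $I-\Pi$ are $1$-Lipschitz, and for $z\in\Z$,
\begin{equation}\label{eq:proj}
z=\Pi p\iff p-z\in N(z).
\end{equation}

\noindent\textbf{RL with General Utility.} Fix a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$, a given initial distribution, and discount factor $\gamma\in(0,1)$. A policy $\pi_\theta$ induces a law $\mathbb P_\theta$ on trajectories and the occupancy measure
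\[
\lambda_\theta(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\theta(s_t=s,\ a_t=a).
\]
A utility with parameter $\xi$ assigns the cost $f_\xi(\lambda_\theta)$ to this policy.

\section{Robust General Utility RL}

\subsection{Problem Formulation}

For the problem $\min_{\theta\in\Theta}\max_{\xi\in\Xi}f_\xi(\lambda_\theta)$, put
\[
\Z:=\Theta\times\Xi,\qquad z:=(\theta,\xi),\qquad
\F(z):=\bigl(\nabla_\theta f_\xi(\lambda_\theta),\,-\nabla_\xi f_\xi(\lambda_\theta)\bigr).
\]

\begin{assumption}\label{ass:sets}
The sets $\Theta$ and $\Xi$ are convex and compact, with diameters $D_\Theta$ and $D_\Xi$. We write $D^2:=D_\Theta^2+D_\Xi^2$.
\end{assumption}

Given a step size $\alpha>0$, the squared gradient mapping and the squared tangent residual are
\[
\Rgm(z):=\alpha^{-2}\|z-\Pi(z-\alpha\F(z))\|^2,\qquad
\Rtan(z):=\min_{n\in N(z)}\|\F(z)+n\|^2 .
\]
Since $\Pi$ acts blockwise, $\Rgm$ is the residual of \citet{liu2026}. For $n\in N(z)$ we have $z=\Pi(z+\alpha n)$. As $\Pi$ is $1$-Lipschitz and $0\in N(z)$, it follows that
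\begin{equation}\label{eq:compare}
\Rgm(z)\le\Rtan(z)\le\|\F(z)\|^2 .
\end{equation}

\subsection{Gradients and Assumptions}\label{sec:grad}

Let $\psi_t:=\sum_{h\le t}\nabla_\theta\log\pi_\theta(a_h\mid s_h)$. The gradient oracle at $(\theta,\xi)$ has budgets $m,H,m',H'$ and draws $m+m'$ independent trajectories from $\pi_\theta$. It computes
\begin{align*}
\widehat\lambda&:=\text{the average of }(1-\gamma)\textstyle\sum_{t<H}\gamma^t\mathbf 1_{(s_t,a_t)}\text{ over the first $m$ trajectories},\\
\widehat J&:=\text{the average of }\textstyle\sum_{t<H'}\gamma^t\,\widehat c(s_t,a_t)\,\psi_t\text{ over the other $m'$},
\quad\text{where }\widehat c:=\nabla_\lambda f_\xi(\widehat\lambda),
\end{align*}
and returns $\widehat\F:=\bigl((1-\gamma)\widehat J,\,-\nabla_\xi f_\xi(\widehat\lambda)\bigr)$.

The next assumption collects Assumptions 2--5 of \citet{liu2026}, and the one after it is their Assumption~8.

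\begin{assumption}\label{ass:smooth}
The following bounds hold uniformly in all arguments.
\begin{itemize}
\item $\nabla_\theta\log\pi_\theta(a\mid s)$ has norm at most $\ell_\pi$ and is $L_\pi$-Lipschitz in $\theta$.
\item $\nabla_\lambda f_\xi(\lambda)$ has norm at most $\ell_\lambda$, is $L_\lambda$-Lipschitz in $\lambda$, and is $L_{\lambda,\xi}$-Lipschitz in $\xi$.
\item $\nabla_\xi f_\xi(\lambda)$ has norm at most $\ell_\xi$, is $L_{\xi,\lambda}$-Lipschitz in $\lambda$, and is $L_\xi$-Lipschitz in $\xi$.
\end{itemize}
\end{assumption}

\begin{assumption}[Minty condition]\label{ass:minty}
Some $z^\star\in\Z$ satisfies $\ip{\F(z)}{z-z^\star}\ge0$ for all $z\in\Z$.
\end{assumption}

We keep the constants of \citet{liu2026}. Let $\ell_\theta:=\ell_\pi\ell_\lambda/(1-\gamma)^2$ and $\ell_\F:=(\ell_\theta^2+\ell_\xi^2)^{1/2}$. Let $L_\F$ be the spectral norm of
\begin{equation}\label{eq:matrix}
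\begin{pmatrix}
\dfrac{\ell_\pi^2(L_\lambda\sqrt{|\mathcal A|}+2\ell_\lambda)}{(1-\gamma)^3}+\dfrac{L_\pi\ell_\lambda}{(1-\gamma)^2}
&\dfrac{\ell_\pi L_{\lambda,\xi}}{(1-\gamma)^2}\\[3ex]
\dfrac{\ell_\pi L_{\xi,\lambda}\sqrt{|\mathcal A|}}{1-\gamma}&L_\xi
\end{pmatrix}.
\end{equation}
Finally, their error bound $E_\theta+E_\xi$ is
\begin{equation}\label{eq:E}
E:=\Bigl(\frac{3\ell_\pi^2L_\lambda^2|\mathcal S||\mathcal A|}{(1-\gamma)^4}+L_{\xi,\lambda}^2\Bigr)\Bigl(\frac1m+\gamma^{2H}\Bigr)
+3\ell_\theta^2\Bigl(\frac1{m'}+\bigl(1+H'(1-\gamma)\bigr)^2\gamma^{2H'}\Bigr).
\end{equation}

\begin{proposition}\label{prop:model}
Under Assumptions~\ref{ass:sets} and~\ref{ass:smooth}, the operator $\F$ is $L_\F$-Lipschitz on $\Z$. Moreover, $\|\F(z)\|\le\ell_\F$ and $\E\|\widehat\F-\F(z)\|^2\le E$ at every $z\in\Z$.
\end{proposition}

\noindent\textbf{Remark:} Three details of the original statement need a convention.
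(i)~The estimate $\widehat\lambda$ has mass $1-\gamma^H$. Thus $\lambda$ in Assumption~\ref{ass:smooth} ranges over nonnegative vectors of mass at most one, as it implicitly does in \citet{liu2026}.
(ii)~Their formula for $E_\theta$ contains an undefined symbol $H_\theta$, which we read as the horizon $H'$.
(iii)~Their printed estimator omits the factor $1-\gamma$ in front of $\widehat J$, which the normalization of $\lambda_\theta$ calls for. Our theorem holds with or without that factor (Appendix~\ref{app:printed}).

\section{Algorithm and Convergence for Nonconcave Utility}

\subsection{Prox-Extragradient PGDA}

We write Algorithm~2 of \citet{liu2026} in joint coordinates. Fix $z_0\in\Z$ and a proximal weight $\sigma$. At outer iteration $k=0,\dots,K-1$, define
\[
A_k(z):=\alpha\bigl(\F(z)+\sigma(z-z_k)\bigr).
\]
Starting from $x_0=z_k$, the algorithm computes, for $t=0,\dots,T_k-1$,
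\begin{equation}\label{eq:alg}
y_t=\Pi\bigl(x_t-A_k(x_t)-e_t\bigr),\qquad
p_{t+1}=x_t-A_k(y_t)-e'_t,\qquad
x_{t+1}=\Pi p_{t+1},
\end{equation}
and then sets $z_{k+1}=x_{T_k}$. Here $e_t$ and $e_t'$ are $\alpha$ times the errors of fresh oracle calls at $x_t$ and $y_t$. The output is $z_{\widehat k+1}$, with $\widehat k$ drawn independently and uniformly from $\{0,\dots,K-1\}$.

The step size and the proximal weight satisfy
\begin{equation}\label{eq:step}
\mu:=\sigma-L_\F>0,\qquad 0<\alpha\le\frac1{4(L_\F+\sigma)}.
\end{equation}
Let $E_k$ be the value of~\eqref{eq:E} for the budgets of iteration $k$. For arbitrary constants $\copt,\cmc>0$, we require
\begin{equation}\label{eq:schedule}
T_k\ge1,\qquad D^2\exp\Bigl(-\frac{\alpha\mu T_k}2\Bigr)\le\frac{\copt}{(k+1)^2},\qquad
E_k\le\frac{\mu^2\cmc}{16(k+1)^2}.
\end{equation}
The parameters of \citet{liu2026} meet these conditions. They impose~\eqref{eq:step} and take
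\[
T_k\ge\max\Bigl\{1,\ \frac2{\alpha\mu}\Bigl(2\log(k+1)+\bigl[\log(D^2/\copt)\bigr]_+\Bigr)\Bigr\}.
\]
Their four lower bounds on $m,H,m',H'$ make each of the four corresponding terms of~\eqref{eq:E} at most $\mu^2\cmc/(64(k+1)^2)$.

\subsection{Convergence Analysis}

Throughout, Assumptions~\ref{ass:sets}--\ref{ass:minty} and condition~\eqref{eq:step} are in force. The quantity that we follow is the normal map
\[
M_k(p):=A_k(\Pi p)+p-\Pi p .
\]
The first lemma describes one inner step. It is deterministic and allows arbitrary errors.

\begin{lemma}\label{lem:inner}
For any vectors $p,e,e'$, let $x=\Pi p$, $y=\Pi(x-A_k(x)-e)$ and $p^+=x-A_k(y)-e'$. Then
\[
\|M_k(p^+)\|\le\Bigl(1-\frac{\alpha\mu}3\Bigr)\|M_k(p)\|+\frac54\Bigl(\frac{\|e\|}4+\|e'\|\Bigr).
\]
\end{lemma}

The second lemma describes one outer step. Its error term is the quantity that Lemma~\ref{lem:inner} contracts, so no conversion is needed between the two.

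\begin{lemma}\label{lem:outer}
For any vector $p$, the point $z=\Pi p$ satisfies
\[
\Rtan(z)\le\sigma^2\bigl(\|z_k-z^\star\|^2-\|z-z^\star\|^2\bigr)+\frac{2(\ell_\F+\sigma D)}{\alpha}\,\|M_k(p)\|.
\]
\end{lemma}

Iterating the first lemma and summing the second gives the convergence guarantee.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:sets}--\ref{ass:minty}, \eqref{eq:step} and~\eqref{eq:schedule} hold. Then for every $K\ge1$,
\[
\E\,\Rgm(z_{\widehat k+1})\le\E\,\Rtan(z_{\widehat k+1})
\le\frac{\sigma^2D^2}{K}+\frac{4(\ell_\F+\sigma D)\sqrt{\copt+\cmc}}{\alpha}\cdot\frac{1+\log K}{K}.
\]
In particular, with $c_\delta:=\bigl(\ell_\F+(L_\F+2\sigma)D\bigr)\sqrt{\copt+\cmc}$,
\begin{equation}\label{eq:original}
\E\,\Rgm(z_{\widehat k+1})\le\frac{2\sigma^2D^2}{K}+c_\delta\Bigl(\frac4\alpha+4\sigma\Bigr)\frac{1+\log K}{K}\longrightarrow0\qquad(K\to\infty).
\end{equation}
\end{theorem}

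\noindent\textbf{Remark:} Inequality~\eqref{eq:original} is Theorem~3 of \citet{liu2026}, with the same constants. Their Assumption~7, which asks for convexity in $\lambda$ and nonconcavity in $\xi$, is not needed. The criterion $\Rtan$ is strictly more demanding than $\Rgm$. For example, if $\Z=[0,1]$ and $\F\equiv1$, then $\Rgm(z)\to0$ as $z\downarrow0$, while $\Rtan(z)=1$ for every $z>0$.

\section{Conclusion}

The convergence of prox-extragradient PGDA follows from two inequalities for one vector: the inner loop contracts the normal map, and the normal map is the only error in a telescoping bound for the outer loop. This recovers the nonconcave guarantee for robust general-utility RL and extends it to the tangent residual.

\begin{thebibliography}{99}\small

\bibitem[Alacaoglu et~al.(2024)]{alacaoglu2024}
A.~Alacaoglu, D.~Kim, and S.~J. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.

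\bibitem[Barakat et~al.(2023)]{barakat2023}
A.~Barakat, I.~Fatkhullin, and N.~He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. In \emph{ICML}, 2023.

\bibitem[Bauschke and Combettes(2017)]{bauschke2017}
H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem[Baxter and Bartlett(2001)]{baxter2001}
J.~Baxter and P.~L. Bartlett. Infinite-horizon policy-gradient estimation. \emph{Journal of Artificial Intelligence Research}, 15, 2001.

\bibitem[Cai et~al.(2022)]{cai2022}
Y.~Cai, A.~Oikonomou, and W.~Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.

\bibitem[Chen et~al.(2024)]{chen2024}
Z.~Chen, Y.~Wen, Z.~Hu, and H.~Huang. Robust reinforcement learning with general utility. In \emph{NeurIPS}, 2024.

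\bibitem[Dang and Lan(2015)]{dang2015}
C.~D. Dang and G.~Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. \emph{Computational Optimization and Applications}, 60, 2015.

\bibitem[Hazan et~al.(2019)]{hazan2019}
E.~Hazan, S.~Kakade, K.~Singh, and A.~Van~Soest. Provably efficient maximum entropy exploration. In \emph{ICML}, 2019.

\bibitem[Iusem et~al.(2017)]{iusem2017}
A.~Iusem, A.~Jofr\'e, R.~I. Oliveira, and P.~Thompson. Extragradient method with variance reduction for stochastic variational inequalities. \emph{SIAM Journal on Optimization}, 27, 2017.

\bibitem[Ji et~al.(2026)]{ji2026}
Y.~Ji, G.~Lan, and J.~Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.

\bibitem[Liu et~al.(2021)]{liu2021}
M.~Liu, H.~Rafique, Q.~Lin, and T.~Yang. First-order convergence theory for weakly-convex-weakly-concave min-max problems. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1810.10207.

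\bibitem[Liu et~al.(2026)]{liu2026}
Z.~Liu, F.~Wu, B.~Summa, and Z.~Zheng. Robust general utility for reinforcement learning. arXiv:2608.03562, 2026.

\bibitem[Qiu et~al.(2023)]{qiu2023}
J.~Qiu, L.~Jiang, and A.~Milzarek. A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828, 2023.

\bibitem[Robinson(1992)]{robinson1992}
S.~M. Robinson. Normal maps induced by linear transformations. \emph{Mathematics of Operations Research}, 17, 1992.

\bibitem[Rockafellar(1976)]{rockafellar1976}
R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM Journal on Control and Optimization}, 14, 1976.

\bibitem[Tran-Dinh(2023)]{trandinh2023}
Q.~Tran-Dinh. Sublinear convergence rates of extragradient-type methods: A survey on classical and recent developments. arXiv:2303.17192, 2023.

\bibitem[Zhang et~al.(2020)]{zhang2020}
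J.~Zhang, A.~Koppel, A.~S. Bedi, C.~Szepesv\'ari, and M.~Wang. Variational policy gradient method for reinforcement learning with general utilities. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{RL with General Utility.}
\citet{zhang2020} and \citet{barakat2023} develop policy gradient methods for general utilities, and \citet{chen2024} add uncertainty in the dynamics. The model, the algorithm and inequality~\eqref{eq:original} are due to \citet{liu2026}. The estimator $\widehat J$ is of GPOMDP type \citep{baxter2001}. Proposition~\ref{prop:model} collects estimates from \citet{chen2024} and \citet{liu2026}, which we reprove by the usual likelihood-ratio argument.

\paragraph{Proximal Point Methods under the Minty Condition.}
\citet{liu2021} introduced the inexact proximal point framework for weakly monotone problems with a Minty solution. They bound the distance to the subproblem solution, convert it into a gap (their Lemma~10), and deduce that the output is close to a nearly stationary point (their Theorem~7 and Lemma~6). \citet{alacaoglu2024} treat the weak Minty condition with a different inner solver. They track the distance to the exact resolvent, and a further step produces a point with small tangent residual. Plain extragradient has direct analyses under Minty-type conditions \citep{dang2015,iusem2017}. These do not cover~\eqref{eq:alg}, because $z^\star$ need not be a Minty point of $A_k$. In contrast to the proximal analyses above, our proof never uses the existence of a subproblem solution.

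\paragraph{Tangent Residual and Normal Map.}
\citet{cai2022} proved that exact extragradient steps do not increase the tangent residual of a monotone problem; see also \citet{trandinh2023}. The error-free case of Lemma~\ref{lem:inner} adapts their argument by keeping the strong monotonicity term. The normal map is due to \citet{robinson1992}, and \citet{qiu2023} build a stochastic proximal method on it. Measuring inexactness by a subproblem residual goes back to \citet{rockafellar1976}, and Lemma~\ref{lem:outer} is a perturbed form of the classical Fej\'er inequality for a proximal step. \citet{ji2026} use subproblem residuals together with exact subproblem solutions in the monotone case. Our contribution is to run both loops of the stochastic, nonmonotone algorithm on the normal map alone.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:model}}

\begin{proof}
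Write $\beta:=1/(1-\gamma)$, so that $\sum_t\gamma^t(t+1)=\beta^2$ and $\sum_t\gamma^t(t+1)^2\le2\beta^3$. A trajectory prefix $\tau=(s_0,a_0,\dots,s_t,a_t)$ satisfies $\nabla_\theta\mathbb P_\theta(\tau)=\mathbb P_\theta(\tau)\psi_t$. Here $\psi_t$ has norm at most $(t+1)\ell_\pi$ and is $(t+1)L_\pi$-Lipschitz in $\theta$. Define
\[
J(\theta,c):=\sum_{t\ge0}\gamma^t\,\E_\theta[c(s_t,a_t)\psi_t],\qquad
\widetilde\F(z):=\bigl(J(\theta,\nabla_\lambda f_\xi(\lambda_\theta)),\,-\nabla_\xi f_\xi(\lambda_\theta)\bigr).
\]
Termwise differentiation and the chain rule show that $\F$ is $\widetilde\F$ with its first block multiplied by $1-\gamma$. It therefore suffices to prove the three claims for $\widetilde\F$ and its estimator $(\widehat J,-\nabla_\xi f_\xi(\widehat\lambda))$.

Integrating along the segment from $\theta$ to $\theta'$ gives $\sum_\tau|\mathbb P_\theta(\tau)-\mathbb P_{\theta'}(\tau)|\le(t+1)\ell_\pi\|\theta-\theta'\|$. Summing over $t$ with weights $\gamma^t$, we obtain
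\begin{gather*}
\|\lambda_\theta-\lambda_{\theta'}\|\le\beta\ell_\pi\|\theta-\theta'\|,\qquad
\|J(\theta,c)\|\le\beta^2\ell_\pi\|c\|,\\
\|J(\theta,c)-J(\theta',c)\|\le(2\beta^3\ell_\pi^2+\beta^2L_\pi)\,\|c\|\,\|\theta-\theta'\|.
\end{gather*}
The second bound gives $\|\widetilde\F\|\le\ell_\F$. Since $J$ is linear in $c$, the three bounds and Assumption~\ref{ass:smooth} show that the entries of~\eqref{eq:matrix} are blockwise Lipschitz constants for $\widetilde\F$, even with $|\mathcal A|$ replaced by $1$. Hence $\widetilde\F$ is $L_\F$-Lipschitz.

The estimate $\widehat\lambda$ averages $m$ i.i.d.\ vectors of norm at most $1$, whose mean lies within $\gamma^H$ of $\lambda_\theta$. Thus $\E\|\widehat\lambda-\lambda_\theta\|^2\le1/m+\gamma^{2H}$, and the error in the $\xi$-block is at most $L_{\xi,\lambda}\|\widehat\lambda-\lambda_\theta\|$. Given $\widehat c$, the estimate $\widehat J$ averages $m'$ i.i.d.\ vectors of norm at most $\ell_\theta$. The error in the $\theta$-block is therefore a sum of three terms:
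\begin{itemize}
\item the fluctuation $\widehat J-\E[\widehat J\mid\widehat c\,]$, of mean square at most $\ell_\theta^2/m'$;
\item the truncated tail, of norm at most $\ell_\pi\ell_\lambda\sum_{t\ge H'}\gamma^t(t+1)=\ell_\theta(1+H'(1-\gamma))\gamma^{H'}$;
\item the plug-in error $J(\theta,\widehat c-\nabla_\lambda f_\xi(\lambda_\theta))$, of norm at most $\beta^2\ell_\pi L_\lambda\|\widehat\lambda-\lambda_\theta\|$.
\end{itemize}
Now $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$ bounds the total mean square error by~\eqref{eq:E}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inner}}

\begin{proof}
Drop the index $k$ and put $\nu:=\alpha\mu\le\frac14$. By Proposition~\ref{prop:model} and~\eqref{eq:step}, the map $A$ is $\frac14$-Lipschitz and satisfies $\ip{A(z)-A(z')}{z-z'}\ge\nu\|z-z'\|^2$ on $\Z$.

Suppose first that $e=e'=0$. Set
\[
x^+:=\Pi p^+,\qquad u:=x-y,\qquad d:=x-x^+,\qquad w:=M(p),\qquad w^+:=M(p^+).
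\]
Applying~\eqref{eq:proj} to the projections $x^+$, $x$ and $y$ gives
\[
\ip{p^+-x^+}{d}\le0,\qquad \ip{p-x}{u}\ge0,\qquad \ip{A(x)}{d-u}\le\ip{u}{d-u}.
\]
Consequently,
\[
\ip{w^+}{d}\le\ip{A(x^+)}{d}\le\ip{A(x)}{d}-\nu\|d\|^2\le\ip{w}{u}+\ip{u}{d-u}-\nu\|d\|^2 .
\]
Multiply by $2$ and express the inner products at both ends through norms:
\[
\|w^+\|^2\le\|w\|^2-\|w-u\|^2-\|u-d\|^2+\|w^+-d\|^2-2\nu\|d\|^2 .
\]
Here $w^+-d=A(x^+)-A(y)$ has norm at most $\frac14\|u-d\|$. Since $2\nu\le\frac{15}{16}$ and $w=(w-u)+(u-d)+d$,
\[
\|w^+\|^2\le\|w\|^2-2\nu\bigl(\|w-u\|^2+\|u-d\|^2+\|d\|^2\bigr)\le\Bigl(1-\frac{2\nu}3\Bigr)\|w\|^2\le\Bigl(1-\frac\nu3\Bigr)^2\|w\|^2 .
\]
In general, the errors move $y$ by at most $\|e\|$, and hence move $p^+$ by at most $\frac14\|e\|+\|e'\|$. The lemma follows because $M=A\circ\Pi+(I-\Pi)$ is $\frac54$-Lipschitz.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:outer}}

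\begin{proof}
Let $v:=\F(z)+(p-z)/\alpha$, which lies in $\F(z)+N(z)$. Then $\Rtan(z)\le\|v\|^2$, and $\ip{v}{z-z^\star}\ge0$ by Assumption~\ref{ass:minty}. The definition of $M_k$ gives
\begin{equation}\label{eq:identity}
v+\sigma(z-z^\star)=\sigma(z_k-z^\star)+M_k(p)/\alpha .
\end{equation}
Taking norms, with $b:=\sigma\|z_k-z^\star\|$, we get
\[
r:=\sqrt{\Rtan(z)+\sigma^2\|z-z^\star\|^2}\le\|v+\sigma(z-z^\star)\|\le b+\|M_k(p)\|/\alpha .
\]
Hence $r^2-b^2\le2r(r-b)\le2r\|M_k(p)\|/\alpha$. Finally, $r\le\ell_\F+\sigma D$ by~\eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $k$ and let $q:=1-\alpha\mu/3\ge\frac{11}{12}$. By Proposition~\ref{prop:model}, each of $e_t,e_t'$ has expected norm at most $\alpha\sqrt{E_k}$. The vector $M_k(p_1)=x_0-x_1+A_k(x_1)-A_k(y_0)-e_0'$ has norm at most $\frac54D+\|e_0'\|$. Applying Lemma~\ref{lem:inner} for $t=1,\dots,T_k-1$ gives
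\[
\E\|M_k(p_{T_k})\|\le\frac54Dq^{T_k-1}+\frac{25}{16}\,\frac{\alpha\sqrt{E_k}}{1-q}
\le\frac{15}{11}Dq^{T_k}+\frac{75}{16}\frac{\sqrt{E_k}}{\mu}.
\]
Since $q\le\exp(-\alpha\mu/4)$, the schedule~\eqref{eq:schedule} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:innerbound}
\E\|M_k(p_{T_k})\|\le\frac{\frac{15}{11}\sqrt{\copt}+\frac{75}{64}\sqrt{\cmc}}{k+1}\le\frac{2\sqrt{\copt+\cmc}}{k+1}.
\end{equation}
Now apply Lemma~\ref{lem:outer} to $z_{k+1}=\Pi p_{T_k}$, take expectations, and sum over $k$:
\[
\sum_{k=0}^{K-1}\E\,\Rtan(z_{k+1})\le\sigma^2D^2+\frac{4(\ell_\F+\sigma D)\sqrt{\copt+\cmc}}{\alpha}\,(1+\log K).
\]
Dividing by $K$ and using~\eqref{eq:compare} proves the first claim. It implies~\eqref{eq:original}, because $(\ell_\F+\sigma D)\sqrt{\copt+\cmc}\le c_\delta$.
\end{proof}

\subsection{Theorem~\ref{thm:main} for the Estimator without the Factor $1-\gamma$}\label{app:printed}

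Without the factor, the algorithm is~\eqref{eq:alg} with $\widetilde\F$ in place of $\F$ in the definition of $A_k$. Proposition~\ref{prop:model} was proved for $\widetilde\F$, so Lemma~\ref{lem:inner} and~\eqref{eq:innerbound} are unchanged.

For Lemma~\ref{lem:outer}, let $\Lambda(\theta,\xi):=(\sqrt{1-\gamma}\,\theta,\xi)$, so that $\F=\Lambda^2\widetilde\F$ and $\|\Lambda\|\le1$. The cone $N(z)$ is a product of cones, so $\Lambda^2N(z)=N(z)$. Thus $v:=\widetilde\F(z)+(p-z)/\alpha$ satisfies $\Lambda^2v\in\F(z)+N(z)$, which gives
\[
\Rtan(z)\le\|\Lambda v\|^2,\qquad\ip{\Lambda v}{\Lambda(z-z^\star)}\ge0 .
\]
Apply $\Lambda$ to~\eqref{eq:identity} before taking norms. The same argument then proves Lemma~\ref{lem:outer} with $\|\Lambda(z_k-z^\star)\|$ and $\|\Lambda(z-z^\star)\|$ as the two distances. These terms still telescope to at most $\sigma^2D^2$. Hence Theorem~\ref{thm:main} holds as stated, with both residuals defined by the true operator $\F$.

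\end{document}
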